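# What Does Hard Maximization Cost in Sample-Based Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft policy updates are believed to tolerate noisy action values better than hard maximization. A recent separation between natural policy gradient (NPG) and backward induction changes the evaluation together with the update. We fix the evaluation and vary only the update, in tabular Markov decision processes with $A$ actions and a large horizon $H$, at accuracies $\varepsilon$ below a small constant times $H$.

First, suppose the agent sees only one-step value estimates built from one fresh successor per state-action-horizon triple. On large state spaces, the best rule that evaluates only deterministic policies needs $\Theta(H^4\log A/\varepsilon^2)$ iterations, while a soft rule needs $O(H^3\log A/\varepsilon^2)$. Second, the greedy, infinite-step-size form of NPG needs $\widetilde\Theta(H^7/\varepsilon^2)$ iterations in the worst case over MDPs and bounded unbiased estimates, against $O(H^4\log A/\varepsilon^2)$ for tuned NPG. That lower bound uses a constructed noise process. Third, with the one-step estimates themselves and $\varepsilon\le1$, the greedy form still needs $\widetilde\Omega(H^{22/5}/\varepsilon^2)$ iterations.

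## 1 Introduction

With exact action values, nothing is lost by acting greedily. With sampled values, policy optimization usually relies on a gradual update such as NPG (Kakade, 2001). Anonymous (2027) ask why. They prove that NPG with one-step evaluation needs $O(SAH^5\log A/\varepsilon^2)$ transitions, where $S$ is the number of states, and that backward induction with fresh rollouts needs $\Omega(SAH^6/\varepsilon^2)$.

Both of these bounds correspond to about $H^4/\varepsilon^2$ estimates of each action value. The factor $H$ between them is the length of a rollout. It therefore remains open whether hard maximization itself costs anything. We show that it does, and we determine the cost in two settings.

- **Theorems 1 and 2** treat single-sample one-step evaluation. On large state spaces, every rule that evaluates only deterministic policies loses a factor $H$ against a soft rule, even if it is randomized and uses the whole history of estimates. The lower bound is tight up to a constant.
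- **Theorems 3 and 4** treat the greedy form of NPG. In the worst case over bounded unbiased estimates, its horizon exponent is exactly 7, whereas tuned NPG attains 4.
- **Theorem 5** shows that the greedy form is polynomially slower than tuned NPG under single-sample one-step evaluation too. Here the two algorithms differ only in the step size and the resolution of ties.

Up to logarithmic factors, the iteration counts are

$$
\underbrace{\frac{H^3}{\varepsilon^2}}_{\substack{\text{soft rule, one-step}\\ \text{upper bound}}}
<\underbrace{\frac{H^4}{\varepsilon^2}}_{\substack{\text{best hard rule, one-step}\\ \text{tight for large }S}}
<\underbrace{\frac{H^{22/5}}{\varepsilon^2}}_{\substack{\text{greedy rule, one-step}\\ \text{lower bound}}}
<\underbrace{\frac{H^7}{\varepsilon^2}}_{\substack{\text{greedy rule, worst unbiased}\\ \text{estimates, tight}}}.
$$

### 1.1 Related work

| Procedure | Evaluation | Estimates per triple |
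|---|---|---|
| Any agent (Anonymous, 2027) | Generative access | $\Omega(H^3/\varepsilon^2)$ on average |
| Tuned NPG (Anonymous, 2027) | One-step | $O(H^4\log A/\varepsilon^2)$ |
| Backward-sweep NPG (Barua & Khodadadian, 2026b) | Backups through the updated policy | $\widetilde O(H^3/\varepsilon^2)$ |
| Best hard rule (Theorems 1, 2) | One-step, large $S$ | $\Theta(H^4\log A/\varepsilon^2)$ |
| Greedy rule (Theorem 5) | One-step | $\widetilde\Omega(H^{22/5}/\varepsilon^2)$ |
| Greedy rule (Theorems 3, 4) | Worst bounded unbiased | $\widetilde\Theta(H^7/\varepsilon^2)$ |

Table 1: Each row holds under the conditions of the corresponding result.

**Soft updates.** The standard analysis of NPG combines regret bounds at individual states (Even-Dar et al., 2009; Lan, 2023). For adversarial rewards, Schlisselberg et al. (2026) improve its horizon factor from $H^2$ to $H^{3/2}$ with a variance bonus. Our soft benchmark has the same rate. It applies the Prod update of Cesa-Bianchi et al. (2007) at each state, and is related to the reward-weighted update of Dayan & Hinton (1997). Our main contribution is the lower bounds.

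**Hard updates.** With rollouts, our greedy rule is synchronous optimistic policy iteration with sample averages. Tsitsiklis (2002) proved that this method converges in discounted MDPs, and Chen et al. (2024) give finite-sample bounds for a variant that evaluates each policy with a large batch. Hard maximization is nearly minimax optimal in empirical-model planning (Li et al., 2024) and in mirror descent value iteration (Kozuno et al., 2022). These methods use sampled successors for backups other than policy evaluation, so they lie outside our model.

**Lower bounds.** Chains that accumulate small errors are familiar from approximate policy iteration (Bertsekas & Tsitsiklis, 1996; Scherrer & Lesner, 2012). There the errors may be biased and are not averaged, whereas ours are unbiased and averaged over the entire run. Levy et al. (2026) prove an online lower bound for algorithms restricted to local trajectory returns. Theorem 1 assumes no locality.

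## 2 Preliminaries

### 2.1 Finite-horizon Markov decision process

The MDP has kernels $P^h$, rewards $R^h\in[0,1]$, and $A\ge2$ actions. We write $x=(h,s)$ for a horizon-state pair. The values of a policy are $V^\pi(x)$ and $Q^\pi(x,a)$, and its advantage is $\mathrm{Adv}^\pi=Q^\pi-V^\pi$. For an initial distribution $\rho$, let $\mathrm{gap}(\pi)=V^{\star}(1,\rho)-V^{\pi}(1,\rho)$. We use the performance difference lemma (Kakade & Langford, 2002):

$$V^{\pi'}(x)-V^\pi(x)=\mathbb E_{\pi'}\Big[\sum_{k=h}^H\mathrm{Adv}^\pi(x_k,a_k)\,\Big|\,x_h=x\Big].\tag{1}$$

### 2.2 Policy update rules

In round $t=0,1,\dots$, the agent submits a policy $\pi_t$ and a *critic* returns a table $\widehat Q_t$. Define

$$\widehat V_t(x)=\sum_a\pi_t(a|x)\widehat Q_t(x,a),\qquad G_t=\sum_{\tau<t}\widehat Q_\tau .$$

**NPG** with step size $\eta$ plays $\pi_t(a|x)\propto\exp(\eta G_t(x,a))$.

**The greedy rule** plays the first maximizer of $G_t(x,\cdot)$ in a fixed ordering, for every $t\ge0$. Apart from ties, this is the limit of the NPG update as $\eta\to\infty$. We denote it by $\eta=\infty$.

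**A general rule** chooses $\pi_t$ using the reward function, all earlier tables, and internal randomness. After $T$ rounds it returns a Markov policy $\pi_{\rm out}$. The rule is **hard** if $\pi_0,\dots,\pi_{T-1}$ are always deterministic policies. Its output may be stochastic.

For NPG, let $W_t(x)=\eta^{-1}\log\big(A^{-1}\sum_ae^{\eta G_t(x,a)}\big)$. For the greedy rule, let $W_t(x)=\max_aG_t(x,a)$. The *local regret* and its increments are

$$O_t(x)=W_t(x)-\sum_{\tau<t}\widehat V_\tau(x),\qquad o_t=O_{t+1}-O_t.$$

Since $W_t$ is a convex function of $G_t$ with subgradient $\pi_t$, we have $o_t\ge0$.

## 3 Exact hard maximization

**Remark 1.** With exact values, NPG satisfies $\mathrm{gap}(\pi_T)\le H\log A/(\eta T)+H^2/T$ (Barua & Khodadadian, 2026a). The greedy rule satisfies $\mathrm{gap}(\pi_T)\le H^2/T$ (Appendix B). The costs proved below are thus caused by noise.

## 4 Sample-based setting and MDP construction

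### 4.1 Critics

Let $\mathcal F_t$ contain everything that precedes the sampling in round $t$. A critic is **admissible** if

$$0\le\widehat Q_t(h,s,a)\le H-h+1,\qquad \mathbb E[\widehat Q_t\mid\mathcal F_t]=Q^{\pi_t}.$$

The **one-step critic** draws one independent successor $s'\sim P^h(\cdot|s,a)$ per triple. It then computes, in backward order,

$$\widehat Q_t(h,s,a)=R^h(s,a)+\widehat V_t(h+1,s'),\qquad \widehat Q_t(H,s,a)=R^H(s,a).$$

This is the evaluation in Corollary 1 of Anonymous (2027). It costs $SA(H-1)$ transitions per round and is admissible by their Lemma 6. Monte Carlo evaluation is also admissible.

Let $\widehat T$ be an independent uniform index in $\{0,\dots,T-1\}$. For every admissible critic, NPG with $\eta=H^{-1}\sqrt{8\log A/T}$ obeys the standard bound (Appendix B)

$$\mathbb E\,\mathrm{gap}(\pi_{\widehat T})\le H^2\sqrt{\log A/(2T)}.\tag{2}$$

### 4.2 Networks and ladders

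A *network* is a finite acyclic collection of nodes, each with an ordered list of actions. An action has a reward in $[0,1]$ and a distribution over nodes and terminals. Each terminal has a *payoff* in $[0,1]$.

Suppose every path has at most $H'=\lfloor H/2\rfloor$ nodes. Assign to each node $v$ a horizon $h(v)\le H'$, strictly increasing along edges. The nodes and terminals then form the states of an MDP:

- State $v$ offers its listed actions at horizon $h(v)$. At other horizons it stays in place with zero reward.
- A terminal is absorbing and pays its payoff at each of the last $B:=H-H'$ horizons.
- Short action lists are padded at the end with copies of the first action.

Waiting changes neither values nor one-step estimates. We may therefore identify $v$ with $(h(v),v)$, and all edges into $v$ see the same $\widehat V_t(v)$.

Let $v$ be a node with deterministic transitions. A *ladder* of height $n$ and reward $\gamma$ over $v$ has rungs $v_1,\dots,v_n$, with $v_0=v$. Rung $v_i$ has copies of the actions of $v$, followed by an action *down* that pays $\gamma$ and moves to $v_{i-1}$.

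**Lemma 1.** *Suppose that in every round:*

- *the estimates at $v_i$ equal those at $v$ on the copied actions, and equal $\gamma+\widehat V_t(v_{i-1})$ on down;*
- *$v$ plays a single action, and each rung plays that action or down.*

*Then $\widehat V_t(v_i)-\widehat V_t(v)=V^{\pi_t}(v_i)-V^{\pi_t}(v)\in[0,i\gamma]$, and*

$$G_t(v_i,\mathrm{down})-W_t(v)\ge\gamma t-O_t(v),\tag{3}$$

*with equality if no rung played down before round $t$. If $v_n$ does not play down in round $t$, then $V^\star(v_n)-V^{\pi_t}(v_n)\ge n\gamma$.*

*Proof.* Both differences equal $\gamma$ times the number of consecutive down moves starting from $v_i$. Summing over rounds gives (3). Finally, $V^\star(v_n)\ge n\gamma+V^{\pi_t}(v)$. ∎

A ladder thus turns a local regret of $\gamma$ per round into a gap of $n\gamma$. It is also a timer, because all rungs switch to down once $\gamma t$ overtakes $O_t(v)$.

## 5 The cost of deterministic iterates

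Throughout, $c$, $C$, $p$ and $H_0$ denote positive universal constants.

**Theorem 1.** *Let $H\ge8$, $A\ge2$, $T\ge1$, and $S\ge C(H^2+T)\log(HT)$. For every hard rule that uses $T$ rounds of the one-step critic, there are an MDP of this size and an initial distribution such that*

$$\mathbb E\,\mathrm{gap}(\pi_{\rm out})\ge c\min\Big\{H,\;H^2\sqrt{\log A/T}\Big\}.$$

**Theorem 2.** *With the one-step critic, the following hold on every MDP.*

*(a) A hard rule attains $\mathbb E\,\mathrm{gap}(\pi_{\rm out})\le H^2\sqrt{\log A/(2T)}$.*

*(b) The soft rule $\pi_{t+1}(a|x)\propto\pi_t(a|x)(1+\eta\widehat Q_t(x,a))$, with uniform $\pi_0$ and $\eta=\sqrt{\log A/(HT)}$, attains*
$$\mathbb E\,\mathrm{gap}(\pi_{\widehat T})\le2H^{3/2}\sqrt{\log A/T}.$$

The proofs are in Appendices A and B. A hard rule may randomize among deterministic policies, so randomization does not explain the difference. What a soft policy adds is an average over actions inside the critic's recursion.

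## 6 The cost of the greedy rule

### 6.1 The exact exponent for admissible critics

**Theorem 3.** *For all $H\ge H_0$ and $T\ge1$, there are an MDP with $S\le H^2$ and $A\le H$, an initial state, and an admissible critic with the following property. With probability at least $4/5$, the greedy rule satisfies*

$$\min_{t\le T}\mathrm{gap}(\pi_t)\ge c\min\Big\{H,\;\frac{H^{7/2}}{\sqrt T}\Big\}.$$

The construction in Appendix C has four parts.

1. Unbiased noise can hide a loss of order $d=H/\sqrt w$ during most of a window of $w$ rounds.
2. A chain of order $H$ such decisions has a value that swings by order $Hd$.
3. A greedy node that chooses between two such chains incurs local regret of order $Hd$ per round. A ladder turns this into a gap of order $H^2d$.
4. Smaller copies of the construction act as timers that open a fresh window every $w$ rounds. This permits $w$ of order $T/H$.

The next theorem shows that the resulting exponent cannot be increased.

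**Theorem 4.** *Fix any MDP, admissible critic, $\eta\in(0,\infty]$, $T\ge1$, and $\delta\in(0,1)$. Put $\iota=\log(6SAHT^2/\delta)$. With probability at least $1-\delta$, for all $1\le t\le T$ and all $x$,*

$$V^\star(x)-V^{\pi_t}(x)\le\frac{2H\log A}{\eta t}+42H^{7/2}\sqrt{\frac{\iota}{t}}.$$

### 6.2 A separation under one-step evaluation

**Theorem 5.** *For all $H\ge H_0$ and $T\ge H^3$, there are an MDP with $S,A\le H$ and an initial state with the following property. With probability at least $p$, the greedy rule with the one-step critic satisfies*

$$\min_{t\le T}\mathrm{gap}(\pi_t)\ge\frac{c\,H^{11/5}}{(\log H)^{1/10}\sqrt T}.$$

The proof is in Appendix D.

### 6.3 Comparison of the sample requirements

Let $H\ge H_0$, and require an expected gap of at most $\varepsilon$, where $\varepsilon/H$ is below a small constant. On large state spaces, Theorems 1 and 2 show that the best hard rule needs $\Theta(SAH^5\log A/\varepsilon^2)$ transitions. A soft rule with the same critic needs $O(SAH^4\log A/\varepsilon^2)$.

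Theorem 3 and Theorem 4, applied with $\delta=\varepsilon/(2H)$, give the greedy rule a worst-case count of $\widetilde\Theta(H^7/\varepsilon^2)$ rounds over admissible critics. For $\varepsilon\le1$, Theorem 5 shows that it needs $\widetilde\Omega(H^{22/5}/\varepsilon^2)$ rounds of the one-step critic. On the same instances and critics, (2) gives $O(H^4\log H/\varepsilon^2)$ rounds for tuned NPG. Both lower bounds cover all iterates at once, so returning the best iterate does not help.

## 7 Conclusion

Hard maximization has a polynomial cost in the horizon even when the evaluation is held fixed. We determined this cost for the best hard rule under single-sample one-step evaluation on large state spaces, and for the greedy rule under worst-case admissible critics. We did not determine the exponent of the greedy rule under the one-step critic, which lies between $22/5$ and $7$. Theorem 1 also leaves open small state spaces and critics that average several successors.

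## References

Anonymous. Why backward induction does not work in sample-based reinforcement learning? Under review, ICLR, 2027.

A. Barua and S. Khodadadian. Finite-time analysis of the natural policy gradient in finite-horizon Markov decision processes. arXiv:2607.22982, 2026a.

A. Barua and S. Khodadadian. Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv:2611.28628, 2026b.

D. Bertsekas and J. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

S.-W. Chen, K. Ross, and P. Youssef. Finite-sample analysis of the Monte Carlo exploring starts algorithm for reinforcement learning. arXiv:2410.02994, 2024.

P. Dayan and G. Hinton. Using expectation-maximization for reinforcement learning. *Neural Computation*, 1997.

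E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.

S. Kakade. A natural policy gradient. *NeurIPS*, 2001.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

T. Kozuno et al. KL-entropy-regularized RL with a generative model is minimax optimal. arXiv:2205.14211, 2022.

G. Lan. Policy mirror descent for reinforcement learning. *Mathematical Programming*, 2023.

O. Levy, A. Rosenberg, A. Cohen, and Y. Mansour. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.

G. Li, Y. Wei, Y. Chi, and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Operations Research*, 2024.

B. Scherrer and B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NeurIPS*, 2012.

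O. Schlisselberg, A. Cohen, and Y. Mansour. Improved regret via variance-aware policy optimization in adversarial MDPs. arXiv:2611.17469, 2026.

J. Tsitsiklis. On the convergence of optimistic policy iteration. *JMLR*, 3:59–72, 2002.

## Appendix A: Proof of the lower bound for hard rules

**Instance.** Put $n=\lfloor H/2\rfloor$, $K=S-2$, $b=H-n-1$, and

$$\alpha=\min\Big\{\frac1{4n+4},\ \frac1{70}\sqrt{\frac{\log A}{T}}\Big\},\qquad \mu_h=\frac12-(n+1-h)\alpha\quad(0\le h\le n+1).$$

Thus $\mu_h\in[1/4,1/2]$. There are $K$ decision states, on which $\rho$ is uniform, and two absorbing states $g$ and $z$. The reward is 1 at $g$ at horizons $h\ge n+2$, and 0 otherwise.

Draw independent uniform actions $\theta_i^h$ for $h\le n$ and $i\le K$. At $(h,i)$, action $\theta^h_i$ moves to a uniform decision state. Every other action moves to $g$ with probability $\mu_h$, and to $z$ otherwise. At horizon $n+1$, all actions of decision states are of the second kind. Later transitions stay in place. The optimal value is $b/2$. It suffices to bound the gap on average over $\theta$.

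**The tables.** Under a deterministic policy, all estimates at decision states lie in $\{0,b\}$. Let $f_t^h$ be the fraction of decision states with $\widehat V_t(h,i)=b$. Condition on $\theta$, the past, and the tables of round $t$ at horizons above $h$. The entries at $(h,i,a)$ are then independent. Each equals $b$ with probability $f_t^{h+1}$ if $a=\theta_i^h$, and with probability $\mu_h$ otherwise.

Write $\pi_T=\pi_{\rm out}$ and $u_t^h=K^{-1}\sum_i\pi_t(\theta_i^h|h,i)$, with $u_t^{n+1}=0$. By Hoeffding's inequality, outside an event of probability $2HTe^{-2K\alpha^2}$,

$$|f_t^h-\mu_h-u_t^h(f_t^{h+1}-\mu_h)|\le\alpha\qquad(t<T,\ h\le n+1).\tag{4}$$

Suppose (4) holds and $u_t^h\le3/4$ for all $h$. Backward induction, using $2\alpha+\frac34\cdot8\alpha=8\alpha$, then gives

$$|f_t^{h+1}-\mu_h|\le8\alpha\qquad(h\le n).\tag{5}$$

**Change of measure.** Fix $h\le n$ and $t\le T$. Let $F$ be the event that $|f_\tau^{h+1}-\mu_h|\le8\alpha$ for all $\tau<t$, and let $E_{h,t}=F\cap\{u_t^h>3/4\}$. Let $\mathbb P_0$ be the law under which the actions $\theta_i^h$ behave like the other actions at horizon $h$.

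Under $\mathbb P_0$, the labels $\theta^h$ are independent of $\pi_t$. The Chernoff–Hoeffding bound gives

$$\mathbb P_0(u_t^h>3/4)\le e^{-K\,\mathrm{kl}(3/4,\,1/A)}\le A^{-K/6}.$$

Here $\mathrm{kl}$ is the binary relative entropy. It exceeds $0.13$ when $A=2$, and it exceeds $\frac34\log A-0.57$ for every $A$.

Let $\Lambda$ be the likelihood ratio $d\mathbb P/d\mathbb P_0$ of the labels, the internal randomness, and the first $t$ tables. Every $f_\tau^k$ is a function of the tables and policies. Hence all factors cancel except those of the entries $(h,i,\theta_i^h)$. On the condition defining $F$, each remaining factor has conditional second moment

$$1+\frac{(f_\tau^{h+1}-\mu_h)^2}{\mu_h(1-\mu_h)}\le e^{342\alpha^2}.$$

Successive conditioning gives $\mathbb E_0[\Lambda^2\mathbf 1_F]\le e^{342\alpha^2KT}\le A^{K/12}$. By Cauchy–Schwarz, $\mathbb P(E_{h,t})\le A^{-K/24}$.

**Conclusion.** By the assumption on $S$, with probability at least $1/2$, (4) holds and no $E_{h,t}$ occurs. Induction on $t$, using (5), then gives $u_t^h\le3/4$ for all $h$ and all $t\le T$.

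Let $bv^h$ be the average value of $\pi_{\rm out}$ over the decision states at horizon $h$. Then $v^{n+1}=1/2$ and $v^h=\mu_h+u_T^h(v^{h+1}-\mu_h)$. Backward induction gives $v^h\le\mu_{h-1}+4\alpha$. The gap is therefore at least $b(n-3)\alpha\ge cH^2\alpha$, which proves Theorem 1. ∎

## Appendix B: Proofs of the upper bounds

Write $\widehat{\mathrm{Adv}}_t=\widehat Q_t-\widehat V_t$. Since $G_t(x,a)\le W_t(x)+\eta^{-1}\log A$,

$$\sum_{\tau<t}\widehat{\mathrm{Adv}}_\tau(x,a)\le\frac{\log A}{\eta}+O_t(x).\tag{6}$$

We always have $o_t\le H$, and Hoeffding's lemma gives $o_t\le\eta H^2/8$. Taking expectations in (6) and applying (1) bounds $\mathbb E\,\mathrm{gap}(\pi_{\widehat T})$ by $H\log A/(\eta T)+\eta H^3/8$. This proves (2).

**Proof of Theorem 2.** For (a), run tuned NPG internally. In each round, submit a deterministic policy drawn from the current iterate, independently at each $x$. A trajectory visits each $x$ at most once, so the resulting estimates are admissible for the NPG iterate. Now (2) applies.

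For (b), let $\phi(v)=\eta^{-1}\log(1+\eta v)$. The normalizing constant of the update is $1+\eta\widehat V_t(x)$. Thus $\pi_T(a|x)\le1$ implies

$$\sum_{t<T}\phi(\widehat V_t(x))\ge\sum_{t<T}\phi(\widehat Q_t(x,a))-\frac{\log A}\eta .$$

Put $U^h(s)=\sum_{t<T}\mathbb E\,\phi(\widehat V_t(h,s))$ and $U^{H+1}=0$. On $[0,H]$ we have $\phi'\ge1-\eta H$. The sampled successor is independent of $\widehat V_t(h+1,\cdot)$. Hence, for every $a$,

$$U^h(s)\ge(1-\eta H)TR^h(s,a)+(P^hU^{h+1})(s,a)-\frac{\log A}\eta .$$

Unroll this along an optimal policy, and use $\phi(v)\le v$ and unbiasedness. We obtain $\mathbb E\,\mathrm{gap}(\pi_{\widehat T})\le\eta H^2+H\log A/(\eta T)$. ∎

For Theorem 4, let $e_t=V^\star-V^{\pi_t}\ge0$ and $\sigma=H\sqrt{2\iota}$. Extend the run to $2T$ rounds. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$,

$$\Big|\sum_{\tau=u}^{t-1}\big(\widehat{\mathrm{Adv}}_\tau-\mathrm{Adv}^{\pi_\tau}\big)(x,a)\Big|\le\sigma\sqrt{t-u}\quad\text{for all }x,\ a,\ 0\le u<t\le2T.\tag{7}$$

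Tsitsiklis (2002) compares a greedy policy with the running average of the estimates. The next lemma makes such a comparison on every window and retains the local regret.

**Lemma 2.** *Under (7), at every $x$ and for all $u<t\le2T$,*

$$\sum_{\tau=u}^{t-1}o_\tau+(t-u)e_t\le\sum_{\tau=u}^{t-1}e_\tau+H\sigma\sqrt{t-u}.\tag{8}$$

*Proof.* Convexity gives $\langle\pi_t,G_t-G_u\rangle\ge W_t-W_u$ at every $x$. Subtracting $\sum_{\tau=u}^{t-1}\widehat V_\tau$ and using (7),

$$\sum_{\tau=u}^{t-1}\langle\pi_t,\mathrm{Adv}^{\pi_\tau}\rangle\ge\sum_{\tau=u}^{t-1}o_\tau-\sigma\sqrt{t-u}.$$

Apply (1) with $\pi'=\pi_t$ and $\pi=\pi_\tau$, and sum over $\tau$. Keep the terms $o_\tau$ at the starting pair, and drop the later ones, which are nonnegative. ∎

**Proof of Theorem 4.** Fix $t\le T$ and let $\mathcal R=\max_x\sum_{\tau<t}e_\tau(x)$. By (1), (6) and (7),

$$\mathcal R\le H\Big(\max_xO_t(x)+\frac{\log A}\eta+\sigma\sqrt t\Big).\tag{9}$$

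Sum (8) over the windows $[u,u+w)$ with $a\le u<b$, and divide by $w$. Each $e_\tau$ on the right has weight at most one, and those with $\tau\ge a+w$ also appear on the left with weight one. Therefore

$$\sum_{\tau=a+w-1}^{b-1}o_\tau\le\sum_{\tau=a}^{a+w-1}e_\tau+\frac{(b-a)H\sigma}{\sqrt w}.\tag{10}$$

Let $t_j=2H\cdot2^j$ for $j\ge0$, and consider any $j$ with $t_{j+1}<t$. Split $[t_j,t_{j+1})$ into $2H$ windows of length $w=2^j$. Let $[a,a+w)$ be the one with the smallest sum of $e_\tau(x)$. With $b=\min\{t,t_{j+2}\}$, (10) gives

$$\sum_{\tau=t_{j+1}}^{b-1}o_\tau\le\frac1{2H}\sum_{\tau=t_j}^{t_{j+1}-1}e_\tau+3H\sigma\sqrt{2Ht_j}.$$

The sum of $\sqrt{t_j}$ over these $j$ is at most $2.42\sqrt t$. The rounds before $t_1$ contribute at most $H\min\{t,4H\}\le2H^{3/2}\sqrt t$ to $O_t(x)$. Hence

$$O_t(x)\le\frac{\mathcal R}{2H}+13H^{3/2}\sigma\sqrt t.$$

Substituting into (9) gives $\mathcal R\le2H\log A/\eta+28H^{5/2}\sigma\sqrt t$. Finally, (8) with $u=0$ gives $te_t\le\mathcal R+H\sigma\sqrt t$, and $29\sqrt2<42$. ∎

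With exact values we may take $\sigma=0$. Then (8) gives $o_t\le e_t-e_{t+1}$, so $O_t\le H$. Inequalities (9) and (8) now prove Remark 1.

## Appendix C: Proof of the lower bound for admissible critics

**Parameters.** Let $L$ be the largest integer such that $n:=1024\cdot8^L\le H/12$. Then $n>H/96$. For $0\le k\le L$, put

$$J_k=8^k,\qquad n_k=2^{k-L}n.$$

Let $w\ge4$ be the smallest power of two with $J_Lw>T$. Put

$$b=\frac H8,\qquad d=\min\Big\{\frac1H,\ \frac{10^{-4}\,b}{\sqrt w}\Big\},\qquad\beta=\frac db .$$

Since $w\le\max\{4,2T/J_L\}$, we have $d\ge c\min\{1/H,\ H^{3/2}/\sqrt T\}$.

### C.1 The noise

Window $j\ge0$ consists of the rounds $jw\le t<(j+1)w$. In each window, run an independent Markov chain $Z$ from 0, with one step per round:

- From 0, it moves to 1 with probability $\beta$ and otherwise stays.
- From $z\ge1$, it moves to $z\pm1$ with probabilities $(1\pm\beta)/2$.

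Its mean increment is always $\beta$. If round $t$ takes the chain from $Z$ to $Z'$, set $\xi_t=d-b(Z'-Z)$. This has conditional mean zero. Call the round *free* if $Z=0$.

**Lemma 3.** *With probability at least $9/10$, for every $t$, at least half of the rounds before $t$ are free.*

*Proof.* Let $I_t$ count the rounds before $t$ that are not free. For $1\le u\le w$, put $M=\lceil\sqrt u\rceil$ and $f(z)=M^2-((M-z)^+)^2$. The drift of $f(Z)$ is at most $2M\beta-\mathbf 1\{0<Z<M\}$. Since $f\ge0=f(0)$,

$$\sum_{t<u}\mathbb P(0<Z_t<M)\le2M\beta u.$$

Markov's inequality gives $\mathbb P(Z_t\ge M)\le\beta u/M$ for $t<u$. Thus $\mathbb EI_u\le5\beta u^{3/2}$.

If $I_t>t/2$ for some $t$, then $I_u>u/4$ for some power of two $u$. For $u\le w$, this has probability at most $20\beta\sqrt u$. For $u=kw$, the count $I_u$ is a sum of $k$ independent variables in $[0,w]$, each with mean at most $5\beta w^{3/2}\le w/8$. Chebyshev's inequality bounds the probability by $320\beta\sqrt w/k$. The total over all powers of two is less than $400\beta\sqrt w<1/10$. ∎

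### C.2 The network

There is one terminal, with payoff $1/2$. We build levels $k=0,\dots,L$ in order. Level $k$ contains:

- two chains, labeled $+$ and $-$, of $n_k$ nodes each;
- a *base*, whose actions $+$ and $-$ pay nothing and lead to the heads of these chains;
- ladders of height $n_k$ over this base, one for each index $j\le J_L$ with $J_k\le j<8J_k$.

Ladder $j$ has reward $\gamma_j$. The parameters are defined recursively by

$$P_k=\sum_{1\le i<J_k}p_i,\qquad D_k=d\sum_{\ell<n_k}(1-P_k)^\ell,\qquad\gamma_j=\frac{D_kJ_k}{4j},\qquad p_j=\frac d{n_k\gamma_j},$$

where $j$ ranges over the ladders of level $k$.

A chain node of level $k$ has a *good* action and *decoys* $0,\dots,J_k-1$.

- The good action pays $d$. For each $1\le j<J_k$, it moves to the top of ladder $j$ with probability $p_j$. Otherwise it moves to the next chain node, or to the terminal after the last node.
- Decoy 0 differs from the good action only in paying nothing.
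- Decoy $j\ge1$ differs only in moving to the base of ladder $j$ instead of its top.

We claim that $P_k\le1/(2n)$, which implies $n_kd/2\le D_k\le n_kd$. If this holds at all levels $i<k$, then the ladders of level $i$ have $p_j\le64/n_i^2$. Hence

$$P_k\le\sum_{i<k}8^{i+1}\,\frac{64\cdot4^{L-i}}{n^2}\le\frac{512\cdot8^L}{n^2}=\frac1{2n}.$$

All rewards lie in $[0,1]$ because $nd\le1$. A path contains at most $\sum_k(2n_k+1)\le6n\le H'$ nodes. There are at most $H^2$ states and $H$ actions. The initial state is the top of ladder $J_L$.

### C.3 A planned run

Call a round *$k$-active* if it precedes $J_kw$ and is among the first $J_kw/2$ free rounds. Define policies $\bar\pi_t$ as follows.

- The base of level $k$ plays $+$ if the number of earlier $k$-active rounds is even, and $-$ otherwise.
- In a $k$-active round, every node of the chain chosen by this base plays decoy $\lfloor t/w\rfloor$. In all other cases, chain nodes play the good action.
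- The rungs of ladder $j$ copy their base when $t<jw$, and play down when $t\ge jw$.

The policy $\bar\pi_t$ depends only on the noise before round $t$. Order the actions so that $\bar\pi_0$ plays the first action at every node.

Let $\Xi_t$ be the table equal to $\xi_t$ on decoy $\lfloor t/w\rfloor$ at every chain node that has this decoy, and zero elsewhere. In the next lemma, $G_t$, $W_t$ and $O_t$ are computed from the policies $\bar\pi_t$ and the tables $Q^{\bar\pi_t}+\Xi_t$.

**Lemma 4.** *On the event of Lemma 3, $\bar\pi_t$ maximizes $G_t$ at every node in every round.*

*Proof.* *Chain nodes.* Under the plan, the top of a ladder $j$ of level $k$ exceeds its base in value by $n_k\gamma_j\mathbf 1\{t\ge jw\}$. By the choice of $p_j$, at every chain node,

$$Q^{\bar\pi_t}(\text{good})-Q^{\bar\pi_t}(\text{decoy }j)=d\,\mathbf 1\{t\ge jw\}.$$

This also holds for $j=0$. The difference $G_t(\text{good})-G_t(\text{decoy }j)$ is therefore zero before window $j$, equal to $bZ$ during it, and nonnegative afterwards. So the good action is always a maximizer, and the current decoy is a maximizer in free rounds.

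*Bases.* In a $k$-active round, the chosen chain is worth exactly $D_k$ less than the other. In the remaining rounds they have equal values. Let $a_t$ count the $k$-active rounds before $t$. Then $G_t(-)-G_t(+)$ is 0 for even $a_t$ and $D_k$ for odd $a_t$. The planned action is thus a maximizer, and $O_t=D_k\lceil a_t/2\rceil$. Lemma 3 and $4\mid w$ give

$$O_t\ge\frac{D_k}4\min\{t,J_kw\},\qquad\text{with equality for }t\ge J_kw.$$

*Rungs.* For a ladder $j$ of level $k$, we have $\gamma_j\le D_k/4$ and $\gamma_jjw=D_kJ_kw/4$. Its base therefore satisfies $O_t\ge\gamma_jt$ for $t<jw$, and $O_t\le\gamma_jt$ for $t\ge jw$. By Lemma 1, copying the base is maximizing in the first case, and down is maximizing in the second. ∎

### C.4 Proof of Theorem 3

It remains to resolve ties in favor of the plan. Let $\mathbf 1_t$ be the indicator table of the actions of $\bar\pi_t$ at the nodes for $t\ge1$, and let $\mathbf 1_0=0$. Put $\kappa=1/(10T)$. Independently in each round, let $\chi_t=\kappa$ with probability $1-\kappa$, and $\chi_t=\kappa-1$ otherwise. The critic returns

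$$\widehat Q_t=Q^{\pi_t}+\Xi_t+\chi_t(\mathbf 1_{t+1}-\mathbf 1_t).$$

The added noise has conditional mean zero and magnitude at most $b+d+1\le H/4$. Because of the terminal payoff, every action value at a node lies in $[H/4,\ H-h+1-H/4]$. The critic is therefore admissible.

With probability at least $4/5$, the event of Lemma 3 holds and $\chi_t=\kappa$ for all $t<T$. On this event, induction shows that $\pi_t=\bar\pi_t$ for all $t\le T$. Indeed, for $t\ge1$ the actual cumulative table is the planned one plus $\kappa\mathbf 1_t$. By Lemma 4, the planned action is its unique maximizer.

Since $T<J_Lw$, the initial state does not play down in these rounds. By Lemma 1, the gap is at least $nD_L/4\ge n^2d/8\ge c\min\{H,H^{7/2}/\sqrt T\}$. ∎

## Appendix D: Proof of the lower bound for one-step evaluation

**Lemma 5.** *There is a universal $c_1\in(0,1]$ with the following property. Suppose that, in rounds $t<t_0$, a greedy node satisfies:*

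- *its estimates lie in $[0,2B]$;*
- *its first two actions both have the largest conditional mean;*
- *the differences $\widehat Q_t(2)-\widehat Q_t(1)$ are independent, and each is at least $B$ with probability at least $1/32$.*

*Then, with probability at least $1/64$, $O_t\ge c_1Bt/\sqrt{t_0}$ for all $t\le t_0$.*

*Proof.* Scale so that $B=1$. For $a=1,2$, the process $X_t(a)=G_t(a)-\sum_{\tau<t}\widehat V_\tau$ is a submartingale with $X_t(a)\le O_t$. Fix $u\ge1$, and stop this process when it first exceeds $u$. Let $Y_a$ be $u+2$ minus its stopped value at time $t$. Then $Y_a\ge0$ and $\mathbb EY_a\le3u$.

On $\{O_t\le u\}$, neither process has stopped, so $|G_t(1)-G_t(2)|\le Y_1+Y_2$. For $v\ge1$, the Markov and Berry–Esseen inequalities give

$$\mathbb P(O_t\le u)\le\frac{6u}v+\frac{Cv}{\sqrt t}.$$

The choice $v=(u\sqrt t)^{1/2}$ bounds this by $C'(u/\sqrt t)^{1/2}$. Apply it with $u=2c_1t/\sqrt{t_0}$ at every power of two $t\le t_0$ for which $u\ge1$. The total failure probability is $O(\sqrt{c_1})$, which is at most $1/64$ for small $c_1$. The other powers of two are covered by $\{O_1\ge1\}$, which has probability at least $1/32$. Monotonicity of $O_t$ covers the rounds in between. ∎

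**Parameters.** We choose a large integer $C_1$, a small constant $\vartheta\le1/(4C_1)$, a small constant $c_0$, and a large $H_0$, in that order. Put

$$n=\lfloor H/8\rfloor,\qquad J=\big\lfloor c_0(H^2/\log H)^{1/5}\big\rfloor,\qquad t_0=\lceil T/J\rceil,\qquad t_1=C_1t_0,$$

$$\gamma=\frac{c_1B}{\sqrt{t_0}},\qquad\Delta=n\gamma,\qquad\kappa=\frac{\Delta}{8J^2},\qquad\nu=\frac{\kappa t_0}{20}.$$

Since $t_0\ge H^2$, we have $\gamma\le1$ and $\Delta\le B/8$. There are two terminals, with payoffs 1 and 0. A *chance node* has a single listed action. Its $\widehat V_t$ is one fresh sample, whichever copy of that action is played.

### D.1 The timer

Take two chance nodes that each move to a uniform terminal, and a base that chooses between them. Place a ladder of height $n$ and reward $\gamma$ over this base. Let $y_t$ and $y_t+q_t$ be the values of $\widehat V_t$ at the base and the top. By Lemma 1, $q_t\in[0,\Delta]$.

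At the base, $O_t$ is the maximum of two martingales with increments bounded by $B$. The maximal inequality for their exponential supermartingales gives

$$\mathbb P(O_t\ge\gamma t\text{ for some }t\ge t_1)\le2e^{-c_1^2C_1/2}\le1/128 .$$

By Lemmas 1 and 5, with probability at least $1/128$,

$$q_t=0\ \text{ for }t\le t_0,\qquad q_t=\Delta\ \text{ for }t\ge t_1.\tag{11}$$

The timer depends only on its own samples. From now on, condition on its entire history and assume (11). Put $\lambda_t=\sum_{\tau<t}(1-q_\tau/\Delta)$. Then $\lambda_t=t$ for $t\le t_0$, and $\lambda_t$ equals a constant $\lambda\in[t_0,t_1]$ for $t\ge t_1$. Let $w=\lambda/\vartheta$.

### D.2 The remaining nodes

For $0\le i\le2J$, let $r_i=\kappa(2\vartheta i-i^2)$ and $p_i=\kappa i^2/\Delta$. Thus $|r_i|\le B/16$ and $p_i\le1/2$. A *line of index $i$* is a chance node that moves to:

- the terminals with payoffs 1 and 0, with probabilities $1/4+r_i/B$ and $1/4-r_i/B$;
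- the top and the base of the timer, with probabilities $p_i$ and $1/2-p_i$.

Its estimates lie in $[0,2B]$. Their means over the rounds before $t$ sum to $M_t+F_i(t)$, where $M_t=\sum_{\tau<t}(B/4+y_\tau/2)$ and $F_i(t)=\kappa(2\vartheta it-i^2\lambda_t)$. In particular,

$$F_i(t)=\kappa\lambda\big[(t/w)^2-(i-t/w)^2\big]\qquad(t\ge t_1).\tag{12}$$

Group 0 consists of two lines of index 0. For $1\le j\le J$, group $j$ consists of:

- one line of index $2j-1$ and two lines of index $2j$;
- two *gates*, each choosing between the common line of index $2j-1$ and its own line of index $2j$;
- two *mixers*, which are chance nodes that move to a uniform gate of the group.

A node $v$ has deterministic actions to the two lines of group 0, listed first, and to all mixers. All these actions pay nothing. The initial state is the top of a ladder over $v$, with height $n$ and reward $c_2\gamma$, where $c_2\le1$ is fixed below. Paths have at most $2n+6\le H'$ nodes, and $S,A\le H$.

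### D.3 Each group leads during its own window

Let $\mathcal G_j$ be the following event: at every line and mixer of group $j$, the cumulative sum of $\widehat V_\tau$ stays within $\nu$ of the cumulative sum of its conditional means, up to time $3Jw$. We have $\nu^2/(B^2Jw)\ge c'H^2/J^5$, where $c'>0$ does not depend on $c_0$. For small $c_0$, the maximal Azuma inequality gives $\mathbb P(\mathcal G_j^c)\le H^{-2}$, and also $\nu\ge B$.

For $j\ge1$, consider

$$g_t=F_{2j}(t)-F_{2j-1}(t)=\kappa\big(2\vartheta t-(4j-1)\lambda_t\big).$$

This sequence decreases on $[0,t_0]$, stays below $-2\nu$ on $[t_0,t_1]$, and increases afterwards. Its steps have magnitude at most $\nu$.

On $\mathcal G_j$, both gates choose index $2j$ when $g_t>2\nu$, and index $2j-1$ when $g_t<-2\nu$. Over the remaining rounds, $g$ falls by at most $3\nu$ and rises by at most $5\nu$. The cumulative conditional mean of each gate is therefore within $6\nu$ of

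$$M_t+\max\{F_{2j-1}(t),F_{2j}(t)\}.$$

The cumulative estimate of each mixer is within $7\nu$ of the same quantity.

Let $I_j=\{t:(2j-1)w\le t<2jw\}$. For $t\in I_j$, (12) shows that $\max\{F_{2j-1},F_{2j}\}$ exceeds every other $F_i$ by at least $3\kappa\lambda/4>14\nu$. Hence, on $\bigcap_i\mathcal G_i$, node $v$ plays a mixer of group $j$ throughout $I_j$.

### D.4 Each window adds local regret

Write $I_j=[a,b)$ with integer endpoints. Let $D_t$ be the difference between the cumulative estimates of the two mixers of group $j$. It is a martingale with increments bounded by $2B$. Let $s_t=\pm1$ indicate the first maximizer within this pair. The local regret of the pair over $I_j$ is

$$\ell_j=\frac12\Big(|D_b|-|D_a|-\sum_{t\in I_j}s_t(D_{t+1}-D_t)\Big)\ge0.$$

The variables $\ell_j$ are independent, because distinct groups use distinct samples. They satisfy $\mathbb E\ell_j^2\le4B^2(w+1)$. On $\bigcap_i\mathcal G_i$, the local regret $O_t(v)$ increases by at least $\ell_j$ over $I_j$.

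On $\mathcal G_j$, both gates choose the common line in rounds $t_1\le t<a$. The two mixers then have identical estimates, so

$$\mathbb ED_a^2\le4B^2(t_1+3JwH^{-2})\le4B^2w(\vartheta C_1+3/H).$$

On $\mathcal G_j$, the gates choose distinct lines in the last quarter of $I_j$. In any round where they do so, the increment of $D$ has conditional variance at least $B^2/32$. Therefore $\mathbb E(D_b-D_a)^2\ge B^2w/200$. Azuma's inequality gives $\mathbb E(D_b-D_a)^4\le CB^4w^2$. By Hölder's inequality, $\mathbb E|D_b-D_a|\ge c_3B\sqrt w$, where $c_3>0$ does not depend on $\vartheta$. For small $\vartheta$ and large $H$,

$$\mathbb E\ell_j\ge\tfrac12\mathbb E|D_b-D_a|-\mathbb E|D_a|\ge\tfrac14c_3B\sqrt w.$$

By the Paley–Zygmund inequality, each $\ell_j$ exceeds $c_3B\sqrt w/8$ with probability bounded below by a constant. Hoeffding's inequality and a union bound over $k$ now give constants $k_0$ and $c_4$ such that, with probability at least $1-1/256$,

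$$\sum_{j\le k}\ell_j\ge c_4kB\sqrt w\qquad\text{for all }k_0\le k\le J.\tag{13}$$

### D.5 Proof of Theorem 5

Before round $t_0$, the lines of index 0 have the largest conditional mean among the actions of $v$. Lemma 5 gives $O_t(v)\ge\gamma\min\{t,t_0\}$ for all $t$, with probability at least $1/64$. This event, (13), and all the events $\mathcal G_j$ hold together with probability at least $1/128$.

Recall that $w$ is within a constant factor of $t_0$. The bound from Lemma 5 covers $t\le2k_0w$, and (13) covers $2k_0w\le t\le2Jw$. Together they give $O_t(v)\ge c_2\gamma t$ for all $t\le2Jw$, with a universal $c_2>0$. Moreover, $2Jw\ge T$.

By Lemma 1, no rung over $v$ plays down through round $T$. Including the event (11), with probability at least $128^{-2}$ every iterate $\pi_0,\dots,\pi_T$ has gap at least

$$nc_2\gamma\ge cH^2\sqrt{J/T}.$$

Substituting the value of $J$ proves the theorem. ∎
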